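\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\rr}{\mathbf r}
\newcommand{\g}{\mathbf g}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\begin{center}
{\bf\LARGE Two-Timescale Gradient Descent Ascent Tracks the\\[.2cm] Subgradient Flow: A Cube-Root Law and Its Optimality}

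\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two-timescale gradient descent ascent (TTGDA) is meant to imitate subgradient descent on $\Phi(\cdot)=\max_{\y\in\YCal}f(\cdot,\y)$. We ask how far its iterates can stray from the subgradient flow of $\Phi$ when $f$ is weakly convex in $\x$ and concave in $\y$, and $\YCal$ is convex and bounded. Let $\tau=\eta_\x/\eta_\y$ be the stepsize ratio. Over a fixed time horizon, the worst-case distance is $\Theta(\tau^{1/3})$ for smooth problems, and a bilinear objective already attains it. For nonsmooth problems it is $\Theta(\tau^{1/3}+\sqrt{\eta_\y})$, and under strong concavity it is $\Theta(\tau\log(1/\tau)+\sqrt{\eta_\y})$. The bounds are dimension-free, hold at every iterate, and extend to stochastic gradients. We also prove that no first-order method, deterministic or randomized, follows the flow of a nonsmooth problem more cheaply. Locating the flow at time one to accuracy $\epsilon$ takes $\Theta(\epsilon^{-5})$ oracle calls, or $\Theta(\epsilon^{-3})$ under strong concavity. TTGDA with constant stepsizes attains both bounds, the second after a warm start.
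\end{abstract}

\section{Introduction}
Since the work of \citet{Tikhonov}, systems with a slow and a fast variable have been understood by replacing the fast variable with its equilibrium. This principle underlies two-timescale stochastic approximation \citep{Borkar} and the use of unequal learning rates in adversarial training \citep{Heusel}. It matters most when the objective is nonconvex, because the path of the slow variable then decides which solution is found.

We consider the problem
\begin{equation}\label{prob:main}
\min_{\x\in\br^m}\Phi(\x),\qquad \Phi(\x)=\max_{\y\in\YCal}f(\x,\y),
\end{equation}
where $f$ is weakly convex in $\x$ and concave in $\y$, and $\YCal\subseteq\br^n$ is convex and compact. Given partial (sub)gradients $(\g_\x^t,\g_\y^t)$ of $f$ at $(\x_t,\y_t)$, TTGDA performs the update
\begin{equation}\label{alg:TTGDA}
\x_{t+1}=\x_t-\eta_\x\g_\x^t,\qquad \y_{t+1}=\proj_\YCal(\y_t+\eta_\y\g_\y^t),\qquad \tau:=\eta_\x/\eta_\y\ll1.
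\end{equation}
The same update with unbiased estimates is called TTSGDA. If $\y_t$ were always a best response to $\x_t$, then $\x_t$ would discretize the subgradient flow
\begin{equation}\label{def:flow}
\dot\uu(s)\in-\partial\Phi(\uu(s)),\qquad \uu(0)=\x_0.
\end{equation}

\citet{LJJ24} proved that some iterate of Eq.~\eqref{alg:TTGDA} is nearly stationary for $\Phi$, for both smooth and nonsmooth $f$. They stress that $\y_t$ need not be close to a best response, so that individual steps may point in the wrong direction. Their analysis gets around this by controlling the average of the gaps $\Delta_t=\Phi(\x_t)-f(\x_t,\y_t)$. It does not say where the iterates go. We therefore ask:
\begin{quote}
\emph{How far can $\x_t$ be from $\uu(\eta_\x t)$, and can any algorithm follow $\uu$ at a lower cost?}
\end{quote}

There are three natural guesses for the first question. Tikhonov's theory gives a distance of order $\tau$ for smooth and strongly concave problems. The oscillations of the game $f(x,y)=xy$ on $\br\times[-1,1]$ have amplitude $\tau^{1/2}$. The gap estimates of \citet{LJJ24}, combined with Gr\"onwall's inequality, give an upper bound of order $\tau^{1/4}$. We show that the answer is $\tau^{1/3}$.

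Our results are stated in five theorems and summarized in Table~\ref{tab:main}. Theorems~\ref{Thm:smooth} and~\ref{Thm:smooth-lower} give matching upper and lower bounds for smooth problems. Theorems~\ref{Thm:nonsmooth} and~\ref{Thm:nonsmooth-lower} do the same for nonsmooth problems, with and without strong concavity. Theorem~\ref{Thm:oracle} answers the second question in the nonsmooth setting: TTGDA is an optimal method for computing the flow, among all randomized algorithms with local access to $f$.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
& Worst-case distance & \multicolumn{2}{c}{Oracle calls for distance $\epsilon$}\\
Setting & to the flow & via gap estimates & this paper\\
\midrule
Smooth, concave, exact & $\Theta(\tau^{1/3})$ & $O(\epsilon^{-4})$ & $O(\epsilon^{-3})$\\
Smooth, concave, stochastic & $\Theta(\tau^{1/3}+\sqrt{\eta_\y})$ & $O(\epsilon^{-6})$ & $O(\epsilon^{-5})$\\
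Nonsmooth, concave & $\Theta(\tau^{1/3}+\sqrt{\eta_\y})$ & $O(\epsilon^{-6})$ & $\Theta(\epsilon^{-5})$\\
Nonsmooth, strongly concave & $\Theta(\tau\log(1/\tau)+\sqrt{\eta_\y})$ & $\tilde O(\epsilon^{-4})$ & $\Theta(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\caption{Rates over a unit horizon with the problem constants fixed. The third column is what the estimates of \citet{LJJ24} yield for this question (see Section~\ref{subsec:discussion}). In the last column, $\Theta$ means that the lower bound holds for all algorithms.}\label{tab:main}
\end{table}

The upper bounds come from one observation. Comparing $\uu(\eta_\x t)$ with $\x_t$ produces the error term $\Delta_t$, in which the ascent player competes with a different best response at every step. We compare $\uu(\eta_\x t)$ with a \emph{randomly delayed} iterate instead. The error term is then the regret of the ascent player against a single point, and the delay costs only its square, paid once.

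\paragraph{Notation.} Norms are Euclidean unless marked otherwise, and $\proj_\YCal$ is the projection onto $\YCal$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. In formal statements $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only. The symbol $\tilde O(\cdot)$ also hides logarithms.

\section{Related Work}
Classical singular perturbation theory gives an error of order $\tau$ when the system is smooth and the fast dynamics have a unique, exponentially stable equilibrium \citep{Tikhonov,KKO}. For minimax problems, timescale separation has been used to study local stability \citep{JNJ,FR,CKK} and the convergence of continuous-time dynamics \citep{Doan,AnLu}. In our setting the best response may be set-valued and discontinuous, so the classical estimate does not apply.

\paragraph{Nonconvex-concave setting.} The closest work is \citet{LJJ24}, which extends \citet{LJJ20}. We use their function classes, and our Lemma~\ref{Lemma:regret} starts from their one-step inequalities for the ascent player. They also introduced the device of freezing a comparator over a window of iterations. \citet{BB} treat alternating updates with smoothness in $\y$ only. Recent papers give tight analyses of single-loop methods \citep{LNPZ} and oracle lower bounds for nonconvex-concave and weakly convex problems \citep{PZL,WGY,LiPan}. All of these concern finding some stationary point, which is a different task from following a prescribed trajectory.

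\paragraph{Fast dynamics without a stable equilibrium.} The qualitative fact that the slow variable approaches a solution of a differential inclusion is known in considerable generality. See \citet{AV} for differential equations and \citet{RB,YB} for stochastic approximation. We do not claim it as new. Averaging theory also provides fractional rates \citep{Gaitsgory,Grammel}. The versions that we know require uniform ergodicity conditions and Lipschitz limiting dynamics, whereas $\partial\Phi$ is discontinuous. We are not aware of a previous sharp rate for any row of Table~\ref{tab:main}.

\paragraph{Techniques.} Comparing two evolutions at two different times is the doubling of variables of \citet{Kruzkov} and \citet{CL}, which \citet{Kuznetsov} turned into a method for error estimates. We combine it with discounted regret \citep{CBL}. Our oracle lower bound uses the piecewise linear function of \citet{NY}, hidden by random directions as in \citet{WS}, and a hypercube argument in the style of \citet{Assouad}. Hiding small bumps along a trajectory is a standard idea in the complexity theory of initial value problems; see \citet{HM}. The new ingredient is a coupling that places a separate hard concave problem behind each bump while preserving weak convexity.

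\section{Preliminaries and Technical Background}
A function $F:\br^m\to\br$ is \emph{$\rho$-weakly convex} if $F+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $\g\in\partial F(\x)$ are the vectors satisfying
\begin{equation}\label{ineq:subgrad}
F(\x')\ge F(\x)+\langle\g,\x'-\x\rangle-\tfrac\rho2\|\x'-\x\|^2\quad\text{for all }\x'.
\end{equation}
A function is \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz. The following assumption is in force throughout.

\begin{assumption}\label{Assumption:basic}
The set $\YCal$ is convex and compact, has diameter at most $D$, and contains $\y_0$. For each $\y\in\YCal$, the function $f(\cdot,\y)$ is $\rho$-weakly convex and $L$-Lipschitz. For each $\x$, the function $f(\x,\cdot):\br^n\to\br$ is $\mu$-strongly concave, where $\mu=0$ is allowed. Conditionally on the past, $(\g_\x^t,\g_\y^t)$ has its mean in $\partial_\x f(\x_t,\y_t)\times\partial_\y f(\x_t,\y_t)$ and has variance at most $\sigma^2$. The stepsizes are positive, with $\rho\eta_\x\le1$ and $\mu\eta_\y\le1$.
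\end{assumption}

The case $\sigma=0$ is TTGDA. We write $G^2=L^2+\sigma^2$, and when $\mu>0$ we let $\y^\star(\x)$ be the maximizer of $f(\x,\cdot)$ over $\YCal$.

As a maximum of $\rho$-weakly convex and $L$-Lipschitz functions, $\Phi$ has both properties. By the standard theory of subgradient flows \citep{Brezis}, Eq.~\eqref{def:flow} has a unique locally absolutely continuous solution on $[0,\infty)$. This solution is $L$-Lipschitz, and $\Phi(\uu(s))$ is nonincreasing in $s$.

\begin{definition}
The \emph{tracking error} over a horizon $S>0$ is
\[
\Err(S)=\max_{0\le t\le S/\eta_\x}\big(\EE\|\x_t-\uu(\eta_\x t)\|^2\big)^{1/2}.
\]
\end{definition}

\begin{definition}
A \emph{local algorithm} queries points of $\br^m\times\YCal$ adaptively, possibly at random, and then outputs a point of $\br^m$. The answer to a query depends only on the restriction of $f$ to an arbitrarily small neighborhood of the queried point.
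\end{definition}

For example, an answer may contain the value of $f$ and both of its partial subdifferentials. The algorithm knows $\YCal$ and $\x_0$, and its computation between queries is unrestricted.

\section{Smooth Minimax Optimization}
In this section we determine the tracking error for smooth and nonconvex-concave problems.

\subsection{Main results}
The upper bound needs smoothness only in the fast variable.
\begin{assumption}\label{Assumption:smooth}
For each $\x$, the function $f(\x,\cdot)$ is $\ell$-smooth, and $\eta_\y\le\frac1{2\ell}$.
\end{assumption}

\begin{theorem}\label{Thm:smooth}
Under Assumptions~\ref{Assumption:basic} and~\ref{Assumption:smooth}, for every initial point and every $S>0$,
\[
\Err(S)=O\Big(e^{2\rho S}\Big[(\tau LD^2S)^{1/3}+\sigma\sqrt{\eta_\y S}+G\sqrt{\eta_\x S}\Big]\Big).
\]
\end{theorem}

Since $\eta_\x=\tau\eta_\y$, the last term is of lower order than the first as $\tau\to0$. Neither of the other two terms can be improved.

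\begin{theorem}\label{Thm:smooth-lower}
There are absolute constants $c,\tau_0>0$ such that the following hold whenever $\eta_\y\le\frac12$ and $\tau\le\tau_0$.
\begin{enumerate}
\item Let $f(x,\y)=xy^{(1)}+y^{(2)}$ on $\br\times\br^3$. There is a convex compact set $\YCal$ of diameter at most $3$, on which $|y^{(1)}|\le1$, such that $\Phi(x)=x^2/2$ on $[0,1]$ and TTGDA, started from $x_0=1$ and an exact best response $\y_0$, has $\Err(1)\ge c\,\tau^{1/3}$.
\item Let $f(x,y)=-xy$. There are an interval $\YCal\subseteq[0,1]$ and a stochastic oracle with $\sigma=1$ such that TTSGDA, started from the saddle point $(0,0)$, has $\Err(1)\ge c\sqrt{\eta_\y}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the first statement, the objective and the flow $u(s)=e^{-s}$ are fixed, and only the shape of $\YCal$ depends on $\tau$. Thus the exponent $1/3$ persists under convexity in $\x$, bounds on derivatives of $f$ of every order, smoothness of $\Phi$, and a warm start.
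\end{remark}

\subsection{Discussions}\label{subsec:discussion}
Fix the problem constants and the horizon. With exact gradients, the choice $\eta_\y=\Theta(1)$ and $\eta_\x=\Theta(\epsilon^3)$ keeps every iterate within $\epsilon$ of the flow, at a cost of $O(\epsilon^{-3})$ steps. With noise, the choice $\eta_\y=\Theta(\epsilon^2)$ and $\eta_\x=\Theta(\epsilon^5)$ gives tracking error $\epsilon$ with $O(\epsilon^{-5})$ samples.

It is instructive to see what the average gap $\bar\Delta$ gives. Lemma~\ref{Lemma:delay} with no delay yields $\Err^2=O(\bar\Delta+\eta_\x)$. \citet{LJJ24} bound $\bar\Delta$ by $O(\sqrt\tau)$ for smooth deterministic problems, and by $O(\sqrt\tau+\eta_\y)$ for noisy or nonsmooth problems. For nonsmooth strongly concave problems they obtain $\tilde O(\sqrt{\eta_\x})$ with a restarted ascent stepsize. These bounds give the third column of Table~\ref{tab:main}. The obstacle to improving them is visible in the continuous dynamics for $f=xy$ on $\br\times[-1,1]$. The orbit $x=-\sqrt\tau\sin(s/\sqrt\tau)$, $y=\cos(s/\sqrt\tau)$ has average gap $2\sqrt\tau/\pi$.

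The same orbit shows why Theorem~\ref{Thm:smooth} is a statement about $\x_t$ alone: the fast player keeps crossing all of $\YCal$, however small $\tau$ is. The factor $e^{2\rho S}$ reflects the exponential separation of nearby trajectories of a weakly convex flow. It equals one when $f$ is convex in $\x$, and we have not optimized it.

\subsection{Proof sketch}
We describe both arguments in continuous time. The full proofs are in Appendices~\ref{app:lemmas} and~\ref{app:smooth}.

\paragraph{Upper bound.} Let $\xi$ be an exponential delay with mean $\theta$, and let $W(s)=\EE\|\x(s-\xi)-\uu(s)\|^2$. When we differentiate $W$, the motion of $\x$ contributes $+2\Phi(\uu(s))$ and the motion of $\uu$ contributes $-2\Phi(\uu(s))$. After this cancellation,
\[
W'(s)\le2\rho W(s)+2\,\EE\big[f(\x(s-\xi),\vv)-f(\x(s-\xi),\y(s-\xi))\big],
\]
where $\vv\in\YCal$ does not depend on $\xi$. The expectation is a discounted regret of the ascent player, and it is $O(\tau D^2/\theta)$. Starting the delay and removing it at the end cost $O(L^2\theta^2)$. Balancing $L^2\theta^2$ against $\tau D^2S/\theta$ gives the cube root.

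\paragraph{Lower bound.} Along the dynamics, $\frac{d}{ds}f=-\|\dot\x\|^2+\tau\|\dot\y\|^2$. When $f$ stays close to $\Phi$, the second term forces $\x$ to run ahead of the flow. We add to $\YCal$ a coordinate that does not enter $f$, but in which the best response oscillates with period of order $\theta$. The ascent player follows this oscillation as long as $\theta^3$ is a large multiple of $\tau$. Then $\tau\|\dot\y\|^2$ is of order $\tau/\theta^2$, which can be as large as $\tau^{1/3}$.

\section{Nonsmooth Minimax Optimization}
We now drop smoothness. In this setting we can also compare TTGDA with every other algorithm.

\subsection{Main results}
\begin{assumption}\label{Assumption:nonsmooth}
For all $\x\in\br^m$ and $\y\in\YCal$, every element of $\partial_\y f(\x,\y)$ has norm at most $L$.
\end{assumption}

\begin{theorem}\label{Thm:nonsmooth}
Under Assumptions~\ref{Assumption:basic} and~\ref{Assumption:nonsmooth}, the following hold for every initial point and every $S>0$.
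\begin{enumerate}
\item If $\mu>0$ and $R=\|\y_0-\y^\star(\x_0)\|$, then
\[
\Err(S)=O\Big(e^{2\rho S}\Big[\tfrac{\tau L}{\mu}\log\big(e+\tfrac{\mu^2R^2}{\tau L^2}\big)+G\sqrt{(\eta_\x+\eta_\y)S}\Big]\Big).
\]
\item For every $\mu\ge0$,
\[
\Err(S)=O\Big(e^{2\rho S}\Big[(\tau LD^2S)^{1/3}+G\sqrt{(\eta_\x+\eta_\y)S}\Big]\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Without smoothness, strong concavity guarantees only that $\y^\star(\cdot)$ is $\frac12$-H\"older, and $\partial_\x f$ may jump as $\y$ varies. The first statement nevertheless recovers the classical order $\tau$ after a warm start.
\end{remark}

For $\mu\in[0,1]$, let $\FCal_\mu$ be the class of problems, in all dimensions, that satisfy Assumptions~\ref{Assumption:basic} and~\ref{Assumption:nonsmooth} with $L=2$, $\rho=1$, $D=3$ and $\sigma=0$.

\begin{theorem}\label{Thm:nonsmooth-lower}
There are absolute constants $c,\tau_0>0$ such that the following hold whenever $\eta_\y\le\frac12$ and $\tau\le\tau_0$.
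\begin{enumerate}
\item For some problem in $\FCal_1$ and some initial point, TTGDA has $\Err(1)\ge c\,(\tau\log(1/\tau)+\sqrt{\eta_\y})$.
\item For some problem in $\FCal_0$ and some initial point, TTGDA has $\Err(1)\ge c\,(\tau^{1/3}+\sqrt{\eta_\y})$.
\end{enumerate}
\end{theorem}

These lower bounds concern one algorithm. Our last theorem shows that the resulting cost is intrinsic to the problem.

\begin{theorem}\label{Thm:oracle}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mu\in[0,1]$, $0<\epsilon\le\epsilon_0$ and
\[
Q_\mu(\epsilon)=\min\{\epsilon^{-5},\ \mu^{-1}\epsilon^{-3}\}.
\]
\begin{enumerate}
\item On every problem in $\FCal_\mu$, TTGDA with suitable constant stepsizes returns a point within $\epsilon$ of $\uu(1)$ after $O(Q_\mu(\epsilon))$ subgradient evaluations. When $\mu>\epsilon^2$, this count includes a warm start in which only $\y$ is updated.
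\item For every local algorithm that makes at most $c\,Q_\mu(\epsilon)$ queries, there is a problem in $\FCal_\mu$ on which its output is within $\epsilon$ of $\uu(1)$ with probability at most $\frac14$.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound asks only for the endpoint and gives the algorithm exact local information. TTGDA delivers the whole path, and by Theorem~\ref{Thm:nonsmooth} its tracking error has the same order when $\sigma=O(L)$. Thus inner loops, momentum and randomization cannot improve the worst-case order of its cost for this task.
\end{remark}

\subsection{Proof sketch}
Under strong concavity we choose the mean delay $\theta=\tau/\mu$. The discount rate then equals the contraction rate of the ascent player, and the term $\tau D^2/\theta$ disappears from the regret.

For Theorem~\ref{Thm:oracle}, we make the flow cross $K=\Theta(1/\epsilon)$ cells. In cell $j$ it is either pushed by $\Omega(\epsilon^{3/2})$ along the $j$-th coordinate or left almost alone. An $O(\epsilon)$-accurate endpoint therefore reveals most of these $K$ bits. The $j$-th bit records whether a certain concave function can exceed a threshold of order $\epsilon^2$. Deciding this takes $\Omega(\epsilon^{-4})$ queries, or $\Omega(\mu^{-1}\epsilon^{-2})$ under strong concavity, and one query makes progress on at most two cells. The details are in Appendix~\ref{app:oracle}.

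\section{Applications}
We record two consequences for the deterministic algorithm.

\subsection{Comparison with GDmax}
GDmax \citep{JNJ} with exact inner maximization is the subgradient method on $\Phi$. Apply Theorem~\ref{Thm:nonsmooth} to $f(\x,\y)=\Phi(\x)$ with $\YCal$ a single point, and let $\eta_\y\to0$. This recovers the standard tracking error $O(e^{2\rho S}L\sqrt{\eta_\x S})$ for GDmax. By the triangle inequality, the bounds in Theorems~\ref{Thm:smooth} and~\ref{Thm:nonsmooth} also bound the distance between the $t$-th iterates of TTGDA and GDmax, when both use the same $\x_0$ and $\eta_\x$.

\subsection{Selection of a local minimizer}
A stationarity guarantee does not identify the stationary point that is approached. A tracking guarantee does, and it can be extended to infinite time.

\begin{corollary}\label{Cor:selection}
Let $\sigma=0$ and suppose that $\uu(s)\to\bar\x$. Suppose also that, for some $r_0,C_0,c_0>0$, every trajectory $\uu'$ of the flow starting within $r_0$ of $\bar\x$ satisfies $\|\uu'(s)-\bar\x\|\le C_0e^{-c_0s}\|\uu'(0)-\bar\x\|$. Put $\delta=\tau^{1/3}$ under Assumption~\ref{Assumption:smooth}, and $\delta=\tau^{1/3}+\sqrt{\eta_\y}$ under Assumption~\ref{Assumption:nonsmooth}. Then there is a constant $C$, independent of $\y_0$ and the stepsizes, such that $\limsup_{t\to\infty}\|\x_t-\bar\x\|\le C\delta$ whenever $\delta$ is small enough.
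\end{corollary}

\section{Conclusion}
We determined how closely the slow player of TTGDA follows the subgradient flow of the max function. Without strong concavity, the error is governed by the cube root of the stepsize ratio. For nonsmooth problems, the resulting cost is optimal among all local algorithms. We have not determined the optimal cost over all algorithms in the smooth setting, where an accelerated ascent player may help. Another open direction is to identify the sets $\YCal$ for which the exponent improves to $1/2$.

\appendix
\section{Proofs for Technical Lemmas}\label{app:lemmas}
In all appendices we write $a=\eta_\x$, $b=\eta_\y$ and $\uu_t=\uu(at)$, so that $\tau=a/b$. We assume $a\le S$, since otherwise $\Err(S)=0$. We set $\nu=\sigma$ under Assumption~\ref{Assumption:smooth} and $\nu=G$ under Assumption~\ref{Assumption:nonsmooth}.

\subsection{The delayed iterate}
Fix $\theta\ge a$ and let $\alpha=a/\theta\in(0,1]$. Let $N$ be independent of the algorithm, with
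\[
\Pr(N=i)=\pi_i:=\alpha\beta_i,\qquad \beta_i:=(1-\alpha)^i=\Pr(N\ge i),\qquad i=0,1,2,\ldots
\]
Then $\EE N^2\le2/\alpha^2$ and $\sum_{t\ge0}(t+1)\beta_t=1/\alpha^2$. Define
\[
X_t=\x_{(t-N)^+},\qquad W_t=\EE\|X_t-\uu_t\|^2,\qquad \Reg_t(\vv)=\sum_{r=1}^t\pi_{t-r}\,\EE[f(\x_r,\vv)-f(\x_r,\y_r)].
\]
Let $\vv_t$ be a maximizer of $f(\EE X_t,\cdot)$ over $\YCal$. The point $\vv_t$ is deterministic, so it is a valid comparator even for stochastic gradients.

Splitting each step into its conditional mean and a martingale difference gives
\begin{equation}\label{ineq:move}
(\EE\|\x_t-\x_r\|^2)^{1/2}\le aL(t-r)+a\sigma\sqrt{t-r},\qquad 0\le r\le t.
\end{equation}
Hence, for $at\le S$,
\begin{equation}\label{ineq:undelay}
(\EE\|\x_t-\uu_t\|^2)^{1/2}\le\sqrt{W_t}+\sqrt2L\theta+\sigma\sqrt{aS},\qquad \sqrt{W_t}\le2Lat+\sigma\sqrt{aS}.
\end{equation}

\begin{lemma}\label{Lemma:delay}
Under Assumption~\ref{Assumption:basic}, for all $t\ge0$,
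\[
W_{t+1}\le(1+4\rho a)W_t+2a\Reg_t(\vv_t)+4a^2L^2(t+1)\beta_t+5a^2G^2.
\]
\end{lemma}
\begin{proof}
We first advance the flow. Let $\bar\x=\EE X_t$ and $w(s)=\EE\|X_t-\uu(s)\|^2$. On the interval $[at,at+a]$ we have $w(s)\le\bar w:=2W_t+2a^2L^2$. By Eq.~\eqref{ineq:subgrad}, for almost every $s$,
\[
w'(s)=2\langle-\dot\uu(s),\bar\x-\uu(s)\rangle\le2\Phi(\bar\x)-2\Phi(\uu(s))+\rho\|\bar\x-\uu(s)\|^2.
\]
Jensen's inequality for $f(\cdot,\vv_t)+\frac\rho2\|\cdot-\bar\x\|^2$ gives
\[
\Phi(\bar\x)=f(\bar\x,\vv_t)\le\EE f(X_t,\vv_t)+\tfrac\rho2\EE\|X_t-\bar\x\|^2.
\]
Since $w(s)=\EE\|X_t-\bar\x\|^2+\|\bar\x-\uu(s)\|^2$ and $\Phi(\uu(s))\ge\Phi(\uu_{t+1})$ on the interval, we obtain $w'(s)\le2\EE f(X_t,\vv_t)-2\Phi(\uu_{t+1})+\rho\bar w$. On the event $N\ge t$ we have $X_t=\x_0$, and
\[
f(\x_0,\vv_t)-\Phi(\uu_{t+1})\le\Phi(\x_0)-\Phi(\uu_{t+1})\le aL^2(t+1).
\]
Integrating over the interval therefore yields
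\begin{equation}\label{ineq:flow-step}
\EE\|X_t-\uu_{t+1}\|^2\le W_t+\rho a\bar w+2a\sum_{r=1}^t\pi_{t-r}\big(\EE f(\x_r,\vv_t)-\Phi(\uu_{t+1})\big)+2a^2L^2(t+1)\beta_t.
\end{equation}

We next advance the algorithm. If $N=t-r$ with $1\le r\le t$, then $X_t=\x_r$ and $X_{t+1}=\x_{r+1}$. Expanding the square, applying Eq.~\eqref{ineq:subgrad} to $f(\cdot,\y_r)$, and using $f(\uu_{t+1},\y_r)\le\Phi(\uu_{t+1})$, we get
\[
\EE\|\x_{r+1}-\uu_{t+1}\|^2\le(1+\rho a)\EE\|\x_r-\uu_{t+1}\|^2+2a\big(\Phi(\uu_{t+1})-\EE f(\x_r,\y_r)\big)+a^2G^2.
\]
If $N\ge t$, then $X_t=\x_0$ and $X_{t+1}$ is $\x_0$ or $\x_1$. The expected squared distance to $\uu_{t+1}$ then grows by at most $2aL\|\x_0-\uu_{t+1}\|+a^2G^2\le2a^2L^2(t+1)+a^2G^2$. Averaging over $N$ gives
\begin{multline*}
W_{t+1}\le\EE\|X_t-\uu_{t+1}\|^2+\rho a\bar w+2a\sum_{r=1}^t\pi_{t-r}\big(\Phi(\uu_{t+1})-\EE f(\x_r,\y_r)\big)\\
+2a^2L^2(t+1)\beta_t+a^2G^2.
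\end{multline*}
When we substitute Eq.~\eqref{ineq:flow-step}, the terms $\Phi(\uu_{t+1})$ cancel. The claim follows because $2\rho a\bar w\le4\rho aW_t+4a^2G^2$.
\end{proof}

\subsection{Discounted regret of the ascent player}
\begin{lemma}\label{Lemma:regret}
Suppose that Assumption~\ref{Assumption:basic} and one of Assumptions~\ref{Assumption:smooth} and~\ref{Assumption:nonsmooth} hold. Then, for every deterministic $\vv\in\YCal$ and all $t\ge0$,
\[
\Reg_t(\vv)\le\frac{\pi_t\|\y_0-\vv\|^2+(\alpha-b\mu)^+D^2}{2b}+2b\nu^2+2aG^2.
\]
\end{lemma}
\begin{proof}
Let $d_r=\EE\|\y_r-\vv\|^2$. We first show that
\begin{equation}\label{ineq:ascent}
\EE[f(\x_r,\vv)-f(\x_r,\y_{r+1})]\le\frac{(1-b\mu)d_r-d_{r+1}}{2b}+2b\nu^2.
\end{equation}
Under Assumption~\ref{Assumption:nonsmooth}, nonexpansiveness of the projection and strong concavity give
\begin{equation}\label{ineq:ascent-nonsmooth}
d_{r+1}\le(1-b\mu)d_r-2b\,\EE[f(\x_r,\vv)-f(\x_r,\y_r)]+b^2G^2.
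\end{equation}
Together with $\EE[f(\x_r,\y_r)-f(\x_r,\y_{r+1})]\le bLG$, this implies Eq.~\eqref{ineq:ascent}.

Under Assumption~\ref{Assumption:smooth}, we use the optimality condition of the projection,
\begin{equation}\label{ineq:projection}
2b\langle\g_\y^r,\vv-\y_{r+1}\rangle\le\|\y_r-\vv\|^2-\|\y_{r+1}-\vv\|^2-\|\y_{r+1}-\y_r\|^2.
\end{equation}
With $\xi=\g_\y^r-\nabla_\y f(\x_r,\y_r)$, strong concavity and smoothness give
\[
f(\x_r,\vv)-f(\x_r,\y_{r+1})\le\langle\g_\y^r-\xi,\vv-\y_{r+1}\rangle-\tfrac\mu2\|\y_r-\vv\|^2+\tfrac\ell2\|\y_{r+1}-\y_r\|^2.
\]
Now $\EE\langle\xi,\vv-\y_r\rangle=0$ and $\langle\xi,\y_{r+1}-\y_r\rangle\le b\|\xi\|^2+\frac1{4b}\|\y_{r+1}-\y_r\|^2$. Since $\frac\ell2\le\frac1{4b}$, Eq.~\eqref{ineq:ascent} follows again.

Replacing $\x_r$ by $\x_{r+1}$ on the left of Eq.~\eqref{ineq:ascent} costs at most $2aLG\le2aG^2$. Thus, for $r\ge1$,
\[
\EE[f(\x_r,\vv)-f(\x_r,\y_r)]\le\frac{(1-\alpha)d_{r-1}-d_r+(\alpha-b\mu)^+D^2}{2b}+2b\nu^2+2aG^2.
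\]
Multiply by $\pi_{t-r}$ and sum over $1\le r\le t$. The weights sum to at most one. Since $(1-\alpha)\pi_{t-r}=\pi_{t-r+1}$, the terms containing $d_r$ telescope to $\pi_td_0-\pi_0d_t\le\pi_td_0$.
\end{proof}

The two lemmas combine into the recursion
\begin{equation}\label{ineq:master}
\begin{split}
W_{t+1}\le{}&(1+4\rho a)W_t+\tau\pi_t\|\y_0-\vv_t\|^2+\tau(\alpha-b\mu)^+D^2\\
&+4a^2L^2(t+1)\beta_t+4ab\nu^2+9a^2G^2.
\end{split}
\end{equation}

\section{Smooth and Nonconvex-Concave Setting}\label{app:smooth}
\paragraph{Proof of Theorem~\ref{Thm:smooth}.} Let $\theta_0=(\tau D^2S/L^2)^{1/3}$, so that $L\theta_0=(\tau LD^2S)^{1/3}$. If $\theta_0\ge S$, then Eq.~\eqref{ineq:move} gives $\Err(S)\le2LS+\sigma\sqrt{aS}\le2L\theta_0+G\sqrt{aS}$, which suffices.

Otherwise take $\theta=\theta_0+a$. We iterate Eq.~\eqref{ineq:master} from $W_0=0$ and use $\|\y_0-\vv_t\|\le D$. For $at\le S$, this gives
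\[
W_t\le e^{4\rho S}\Big(\tau D^2+\frac{\tau D^2S}{\theta}+4L^2\theta^2+4bS\nu^2+9aSG^2\Big).
\]
Each of the first two terms is at most $L^2\theta_0^2$, and $\theta^2\le2\theta_0^2+2aS$. By Eq.~\eqref{ineq:undelay},
\begin{equation}\label{ineq:concave}
\Err(S)=O\Big(e^{2\rho S}\Big[(\tau LD^2S)^{1/3}+\nu\sqrt{bS}+G\sqrt{aS}\Big]\Big).
\end{equation}
With $\nu=\sigma$, this is the claim. \qed

\paragraph{Proof of Theorem~\ref{Thm:smooth-lower}, first statement.} Let $h=\tau^{1/3}$, which we assume to be small, and note that $a\le h^3/2$. Define
\[
\Gamma(z)=\Big(z,\ -\frac{z^2}2,\ \cos\frac z{12h}\Big),\qquad \YCal=\mathrm{conv}\{\Gamma(z):0\le z\le1\},\qquad x_0=1,\quad \y_0=\Gamma(1).
\]
The squared diameter of $\YCal$ is at most $1+\frac14+4<6$. The function $\Phi(x)=\max_{z\in[0,1]}(xz-z^2/2)$ is differentiable and equals $x^2/2$ on $[0,1]$, where $\Gamma(x)$ is a best response. Hence $u(s)=e^{-s}$.

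Let $T=\lfloor1/a\rfloor$ and $p_t=y_t^{(1)}\in[0,1]$. Then $x_{t+1}=x_t-ap_t$, so $x_t\in[0,1]$ for all $t\le T$. Put $q(x,\y)=(x^2-2f(x,\y))^{1/2}$. Every $\y\in\YCal$ equals $\EE\,\Gamma(Z)$ for some random variable $Z\in[0,1]$, and then $q(x,\y)^2=\EE(x-Z)^2$. It follows that $q$ is $1$-Lipschitz in $x$, and that
\begin{equation}\label{ineq:q}
|y^{(1)}-x|\le q(x,\y),\qquad \Big|y^{(3)}-\cos\frac x{12h}\Big|\le\frac{q(x,\y)}{12h}.
\end{equation}
Since $f$ is linear in $\y$, Eq.~\eqref{ineq:projection} reads
\begin{equation}\label{ineq:q-step}
b\big(q(x_r,\y_{r+1})^2-q(x_r,\vv)^2\big)\le\|\y_r-\vv\|^2-\|\y_{r+1}-\vv\|^2-\|\y_{r+1}-\y_r\|^2.
\end{equation}
We write $q_t=q(x_t,\y_t)$, so that $q_0=0$.

\emph{Step 1: $q_t\le6h$ for all $t\le T$.} Taking $\vv=\y_r$ in Eq.~\eqref{ineq:q-step} shows that $q(x_r,\y_{r+1})\le q_r$. Hence $q_{r+1}\le q(x_r,\y_{r+1})+a\le q_r+a$. Let $B=\lceil h/a\rceil$, so that $aB\le2h$ and $bB\ge h^{-2}$. For $t\le B$ we get $q_t\le2h$. For $t>B$, take $\vv=\Gamma(x_t)$ and sum Eq.~\eqref{ineq:q-step} over $t-B\le r<t$. In this range $q(x_r,\vv)=|x_r-x_t|\le2h$. Thus some $r$ in the range has $q(x_r,\y_{r+1})^2\le4h^2+6/(bB)\le10h^2$, and so $q_t\le\sqrt{10}\,h+aB\le6h$.

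\emph{Step 2: the fast player travels far.} By Eq.~\eqref{ineq:q} and Step 1, $x_{t+1}\le(1-a)x_t+6ah$. Hence $x_T\le e^{-aT}+6h\le\frac12$. The phase $x_t/(12h)$ therefore decreases by at least $1/(24h)$, in steps of size at most $h^2$. At the iterations where it first reaches or passes successive multiples of $\pi$, its cosine is alternately at least $\frac34$ and at most $-\frac34$. By Eq.~\eqref{ineq:q}, $y_t^{(3)}$ is then alternately at least $\frac14$ and at most $-\frac14$. Consequently
\[
\sum_{t<T}\|\y_{t+1}-\y_t\|\ge\frac12\Big(\frac1{24\pi h}-2\Big)\ge\frac1{200h}.
\]
Since $bT\le1/\tau$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ineq:kinetic}
\frac2b\sum_{t<T}\|\y_{t+1}-\y_t\|^2\ge\frac{2\tau}{(200h)^2}=\frac h{20000}.
\end{equation}

\emph{Step 3: this motion displaces the slow player.} By the definition of $q$, and by Eq.~\eqref{ineq:q-step} with $\vv=\y_t$,
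\begin{align*}
q_{t+1}^2&=q(x_t,\y_{t+1})^2+x_{t+1}^2-x_t^2+2ap_tp_{t+1}\\
&\le q_t^2-\tfrac2b\|\y_{t+1}-\y_t\|^2+x_{t+1}^2-x_t^2+a(p_t^2+p_{t+1}^2).
\end{align*}
Summing over $t<T$ shows that the left side of Eq.~\eqref{ineq:kinetic} is at most $x_T^2-1+2a\sum_{t<T}p_t^2+a$. We have $p_t^2=(p_t-x_t)^2+2x_tp_t-x_t^2$ and $2ax_tp_t=x_t^2-x_{t+1}^2+a^2p_t^2$. Therefore
\[
a\sum_{t<T}p_t^2\le36h^2+1-x_T^2+a-a\sum_{t<T}x_t^2,
\]
and so
\[
\frac h{20000}\le\Big[1-x_T^2-2a\sum_{t<T}x_t^2\Big]+72h^2+3a.
\]
If each $x_t$ is replaced by $u_t=e^{-at}$, the bracket becomes at most $1-e^{-2aT}-2\int_0^{aT}e^{-2s}\,ds=0$. Since $|x_t^2-u_t^2|\le2\Err(1)$, the bracket itself is at most $6\Err(1)$. Thus $6\Err(1)\ge h/20000-75h^2$, which proves the claim for small $h$. \qed

\paragraph{Proof of Theorem~\ref{Thm:smooth-lower}, second statement.} Let $\YCal=[0,\sqrt b]$. Then $\Phi(x)=\sqrt b\,x^-$ and $u\equiv0$. Add independent noise $\xi_t$ to the gradient in $y$, where $\xi_t=\pm b^{-1/2}$ with probability $b/2$ each and $\xi_t=0$ otherwise. This noise has variance one, and the iteration is
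\[
x_{t+1}=x_t+ay_t,\qquad y_{t+1}=\proj_\YCal(y_t-bx_t+b\xi_t).
\]
For $t\le T:=\lfloor1/(4a)\rfloor$ we have $0\le x_t\le\sqrt b/4$. Let $B=\lceil1/b\rceil\le2/b$ and $B\le t\le T$. With probability $\frac12(1-(1-b)^B)\ge0.3$, one of $\xi_{t-B},\ldots,\xi_{t-1}$ is nonzero and the last nonzero one is positive. On this event $y_t\ge\sqrt b-Bb\sqrt b/4\ge\sqrt b/2$. Hence
\[
\EE x_T\ge0.15\,a(T-B)\sqrt b\ge0.15\big(\tfrac14-a-2\tau\big)\sqrt b,
\]
which is $\Omega(\sqrt b)$ for small $\tau$. \qed

\section{Nonsmooth and Nonconvex-Strongly-Concave Setting}\label{app:nsc}
\paragraph{Proof of Theorem~\ref{Thm:nonsmooth}, first statement.} Take $\theta=\tau/\mu$, so that $\alpha=b\mu$ and the term containing $D^2$ in Eq.~\eqref{ineq:master} vanishes. For $\y=\y^\star(\x)$ and $\y'=\y^\star(\x')$, strong concavity and Lipschitz continuity in $\x$ give
\[
\mu\|\y-\y'\|^2\le f(\x,\y)-f(\x,\y')+f(\x',\y')-f(\x',\y)\le2L\|\x-\x'\|.
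\]
Since $\|\EE X_t-\x_0\|\le aLt$, we obtain $\|\y_0-\vv_t\|^2\le2R^2+4aL^2t/\mu$. Using $\tau\alpha=a\mu$, Eq.~\eqref{ineq:master} becomes
\[
W_{t+1}\le(1+4\rho a)W_t+2\tau R^2\pi_t+8a^2L^2(t+1)\beta_t+4abG^2+9a^2G^2.
\]
Let $\Lambda=\log(e+\mu^2R^2/(\tau L^2))$ and $t_0=\lceil\Lambda/\alpha\rceil$, so that $at_0\le2\theta\Lambda$. For $t\le\min\{t_0,S/a\}$, Eq.~\eqref{ineq:undelay} gives $W_t\le32L^2\theta^2\Lambda^2+2aS\sigma^2$. For $t_0<t\le S/a$, we iterate the recursion from $t_0$ and use
\[
\tau R^2\sum_{t\ge t_0}\pi_t\le\tau R^2e^{-\Lambda}\le L^2\theta^2.
\]
In both cases $W_t=O(e^{4\rho S}[L^2\theta^2\Lambda^2+(a+b)SG^2])$. The claim now follows from Eq.~\eqref{ineq:undelay}. \qed

\paragraph{Proof of Theorem~\ref{Thm:nonsmooth-lower}, first statement.} It suffices to give one problem for each of the two terms.

For the term $\sqrt b$, let
\[
f(x,y)=-\Big(1+\frac12\sin\frac x{\sqrt b}\Big)|y|-\frac{y^2}2,\qquad \YCal=\Big[-\frac b4,\frac b4\Big],\qquad (x_0,y_0)=\Big(0,\frac b4\Big).
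\]
On $\br\times\YCal$ we have $|\partial_xf|\le\frac18$, $|\partial_x^2f|\le\frac18$ and $|\partial_yf|\le2$, so the problem lies in $\FCal_1$. Here $\Phi\equiv0$ and $u\equiv0$. At $y=\pm b/4$, the ascent step points toward the other endpoint and has length at least $b/2$. Hence $|y_t|=b/4$ for all $t$, and $x_{t+1}=x_t+\frac{a\sqrt b}8\cos(x_t/\sqrt b)$. For $t\le T=\lfloor1/a\rfloor$ we get $0\le x_t\le\sqrt b/8$, so the cosine exceeds $\frac12$. Since $aT\ge\frac12$, it follows that $x_T\ge\sqrt b/32$.

For the logarithmic term, define $\zeta>0$ by $\zeta^2=\frac\tau{16}\log\frac1\tau$. For small $\tau$ we have $\tau\le\zeta^2\le\sqrt\tau$. Let
\[
f(x,y)=x^--\min\{x^+,\zeta\}\Big(1-\frac y\zeta\Big)^+-\frac{y^2}2,\qquad \YCal=[0,1],\qquad (x_0,y_0)=\Big(\frac{\zeta^2}2,1\Big).
\]
For $y\in\YCal$, the successive slopes of $f(\cdot,y)$ are $-1$, $-(1-y/\zeta)^+$ and $0$, so this function is convex and $1$-Lipschitz. Also, $f(x,\cdot)$ is $1$-strongly concave with $|\partial_yf|\le2$ on $\YCal$. For $0\le x\le\zeta^2$, the best response is $x/\zeta$ and $\Phi(x)=-x+x^2/(2\zeta^2)$. Thus
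\[
u(s)-x_0=\tfrac12\zeta^2\big(1-e^{-s/\zeta^2}\big).
\]
As long as $y_r>\zeta$, TTGDA leaves $x_r$ unchanged and multiplies $y_r$ by $1-b$. Let $t=\lceil\zeta^2/a\rceil$, so that $\zeta^2\le at<2\zeta^2\le1$. For $r\le t$,
\[
(1-b)^r\ge e^{-2bt}>e^{-4\zeta^2/\tau}=\tau^{1/4}\ge\zeta.
\]
Therefore $x_t=x_0$, while $u(at)-x_0\ge0.3\,\zeta^2$. \qed

\section{Nonsmooth and Nonconvex-Concave Setting}
\paragraph{Proof of Theorem~\ref{Thm:nonsmooth}, second statement.} The derivation of Eq.~\eqref{ineq:concave} uses only Appendix~\ref{app:lemmas}. It therefore holds under Assumption~\ref{Assumption:nonsmooth} with $\nu=G$. \qed

\paragraph{Proof of Theorem~\ref{Thm:nonsmooth-lower}, second statement.} The term $\sqrt b$ follows from Appendix~\ref{app:nsc}, since $\FCal_1\subseteq\FCal_0$. For the term $\tau^{1/3}$, take the first example of Theorem~\ref{Thm:smooth-lower} and replace its objective by $\phi(x)y^{(1)}+y^{(2)}$, where $\phi(0)=0$ and $\phi'(x)=(1-\mathrm{dist}(x,[0,1]))^+$. The function $\phi$ is $1$-Lipschitz and $1$-smooth with $|\phi|\le\frac32$, so the new problem lies in $\FCal_0$. The flow and the iterates with $at\le1$ stay in $[0,1]$, where $\phi(x)=x$. They are therefore unchanged. \qed

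\paragraph{Proof of Corollary~\ref{Cor:selection}.} Choose $S\ge1$ such that $C_0e^{-c_0S}\le\frac12$ and $\|\uu(s)-\bar\x\|\le r_0/2$ for all $s\ge S$. Let $B=\lceil S/a\rceil$, so that $aB\le2S$ for small $\delta$. By Eq.~\eqref{ineq:concave}, there is a constant $C_1$ such that $\Err(2S)\le C_1\delta$ from every initial pair. We apply this bound from each of the times $jB$. Suppose that $C_1\delta\le r_0/2$, and let $e_j=\|\x_{jB}-\bar\x\|$. Then $e_1\le r_0$, and by induction $e_{j+1}\le e_j/2+C_1\delta\le r_0$ for $j\ge1$. Hence $\limsup_je_j\le2C_1\delta$. Finally, $\|\x_t-\bar\x\|\le C_0e_j+C_1\delta$ whenever $j\ge1$ and $jB\le t\le(j+1)B$. \qed

\section{Oracle Complexity of the Flow}\label{app:oracle}
We prove Theorem~\ref{Thm:oracle}. We first construct the hard problems and establish three lemmas about them. Let $K=\lfloor1/(4000\epsilon)\rfloor$, which is at least $64$ for small $\epsilon$, and set
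\[
w=\frac1{2K},\qquad \lambda=\sqrt w,\qquad \kappa=\frac{w^2}{10},\qquad \varrho=\frac\kappa{8\lambda}=\frac{w^{3/2}}{80},
\]
\[
k=\Big\lfloor\min\Big\{\frac1{\kappa^2},\frac1{8\mu\kappa}\Big\}\Big\rfloor,\qquad \gamma=\frac{\kappa\varrho}{4\lambda(k+1)}.
\]
Then $w\ge2000\epsilon$ and $Kk=\Theta(Q_\mu(\epsilon))$.

Let $\YCal$ be the unit ball of $\br^{Kkd}$, where $d=\lceil8(Kk)^2/\gamma^2\rceil$. Split the coordinates into $Kk$ blocks of size $d$, indexed by pairs $(j,i)$ with $1\le j\le K$ and $1\le i\le k$. Let $\vv_{ji}$ be a unit vector supported on block $(j,i)$, and let $\omega\in\{0,1\}^K$. Define
\[
h_j(\y)=\min\big\{\langle\vv_{j1},\y\rangle+\gamma,\ \ldots,\ \langle\vv_{jk},\y\rangle+k\gamma,\ (k+1)\gamma+\kappa\omega_j\big\},
\]
\[
H(\y)=\min\{0,h_1(\y),\ldots,h_K(\y)\},\qquad \chi_j(\y)=\min\Big\{1,\frac{h_j(\y)-H(\y)}\kappa\Big\}\in[0,1].
\]
We call the $k+1$ entries in the definition of $h_j$ its \emph{pieces}. Only the last piece depends on $\omega_j$.

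Write $\x=(z,\rr)\in\br\times\br^K$. The $j$-th \emph{cell} is $I_j=[(j-1)w,jw]$. Let $o_j(z)=\frac\kappa2\sin^2(\pi z/w)$ on $I_j$ and $o_j(z)=0$ elsewhere. Each $o_j$ is $1$-smooth and $\frac12$-Lipschitz. Put
\[
p_j(\x)=\big(o_j(z)-\lambda r_j^+\big)^+\in[0,\kappa/2].
\]
At every $\x$, at most one $p_j(\x)$ is nonzero. The hard problem has $\x_0=0$ and
\begin{equation}\label{def:hard}
f(\x,\y)=-z+\lambda\sum_{j=1}^Kr_j^-+H(\y)+\sum_{j=1}^Kp_j(\x)\chi_j(\y)-\frac\mu2\|\y\|^2.
\end{equation}

\begin{lemma}\label{Lemma:class}
The problem in Eq.~\eqref{def:hard} lies in $\FCal_\mu$.
\end{lemma}
\begin{proof}
For $0\le p\le\kappa$,
\begin{equation}\label{eq:mixture}
H+p\chi_j=\Big(1-\frac p\kappa\Big)H+\frac p\kappa\min\{H+\kappa,h_j\}
\end{equation}
is a convex combination of concave $1$-Lipschitz functions. Hence $f(\x,\cdot)$ is $\mu$-strongly concave, and its supergradients on $\YCal$ have norm at most $1+\mu\le2$.

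Now fix $\y$. For $\rr\ge0$ we have
\[
F(z,\rr):=\sum_jp_j(\x)\chi_j(\y)=\max\Big\{0,\ \max_j\chi_j(\y)\big(o_j(z)-\lambda r_j\big)\Big\}.
\]
Thus $F+z^2/2$ is convex on $\br\times\br_+^K$. Since $F$ is $\lambda$-Lipschitz in each $r_j$, every $\rr\in\br^K$ satisfies
\[
F(z,\rr^+)+\lambda\|\rr^-\|_1=\min_{\rr'\ge0}\big\{F(z,\rr')+\lambda\|\rr-\rr'\|_1\big\}.
\]
Partial minimization preserves convexity, so $f(\cdot,\y)+z^2/2$ is convex. Finally, $f(\cdot,\y)$ is $\frac32$-Lipschitz in $z$ and $\lambda$-Lipschitz in each $r_j$. Its Lipschitz constant is at most $(\frac94+K\lambda^2)^{1/2}<2$.
\end{proof}

\begin{lemma}\label{Lemma:encode}
Write $\uu(s)=(z(s),\rr(s))$. Then $r_j(1)\le\varrho/2$ if $\omega_j=0$, and $r_j(1)\ge\varrho$ if $\omega_j=1$.
\end{lemma}
\begin{proof}
For $0\le p\le\kappa$, let $\psi_j(p)=\max_{\y\in\YCal}\{H(\y)+p\chi_j(\y)-\frac\mu2\|\y\|^2\}$. This function is convex with slopes in $[0,1]$. Also $\psi_j(0)=0$, because $H\le0=H(0)$. Hence
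\[
\Phi(\x)=-z+\lambda\sum_jr_j^-+\sum_j\psi_j(p_j(\x)).
\]
By Eq.~\eqref{ineq:subgrad}, each coordinate of a subgradient of $\Phi$ lies between the corresponding left and right partial derivatives. The last sum is $\frac12$-Lipschitz in $z$, and $\Phi$ is nonincreasing in each $r_j$. Therefore $\dot z\in[\frac12,\frac32]$ and $\dot r_j\ge0$ almost everywhere. The cells cover $[0,\frac12]$, so the flow crosses all of them by time one.

Suppose that $\omega_j=0$. Then $h_j\le(k+1)\gamma$, and Eq.~\eqref{eq:mixture} gives $0\le\psi_j\le(k+1)\gamma$ on $[0,\kappa]$. By convexity, the slopes of $\psi_j$ on $[0,\kappa/2]$ are at most $2(k+1)\gamma/\kappa=\varrho/(2\lambda)$. Thus $\dot r_j\le\varrho/2$ at almost every time at which $r_j>0$, and so $r_j(1)\le\varrho/2$.

Suppose that $\omega_j=1$. The point $\y=\kappa\sum_i\vv_{ji}$ satisfies $\|\y\|^2=k\kappa^2\le1$, $H(\y)=0$ and $\chi_j(\y)=1$. Hence $\psi_j(p)\ge p-\frac\mu2k\kappa^2\ge p-\kappa/16$. By convexity, the slopes of $\psi_j$ at any $p\ge\kappa/8$ are at least $\psi_j(p)/p\ge\frac12$. Assume for a contradiction that $r_j(1)<\varrho$, so that $\lambda r_j<\kappa/8$ up to time one. On the middle half of $I_j$ we have $o_j\ge\kappa/4$, hence $p_j>\kappa/8$ and $\dot r_j\ge\lambda/2$. The flow spends time at least $w/3$ there. This gives $r_j(1)\ge w^{3/2}/6>\varrho$, a contradiction.
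\end{proof}

\begin{lemma}\label{Lemma:hide}
Draw all $\vv_{ji}$ and $\omega_j$ independently and uniformly. Suppose that a local algorithm makes at most $Kk/4$ queries and then guesses $\omega$. The probability that it makes at most $K/16$ mistakes is at most $\frac14$.
\end{lemma}
\begin{proof}
We fix the random seed of the algorithm and let each answer be the entire germ of $f$ at the query. Consider a simulated run in which pieces are revealed one at a time. At a query $(z,\rr,\y)$, for each $j$ with $z\in I_j$, we reveal the first unrevealed piece of $h_j$, if there is one. At most two pieces are revealed per query. We answer with the germ of the function obtained from Eq.~\eqref{def:hard} by deleting all unrevealed pieces, as well as the terms $p_j\chi_j$ with $z\notin I_j$. The algorithm may react to impossible answers in any fixed way. Given everything revealed so far in this run, the unrevealed vectors and bits remain independent and uniform.

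Call a query \emph{typical} if $|\langle\vv_{ji},\y\rangle|<\gamma/2$ for every $\vv_{ji}$ that was unrevealed before the query. For such a vector, the conditional second moment of $\langle\vv_{ji},\y\rangle$ is at most $1/d$. By Chebyshev's inequality and a union bound, the probability that some query of the simulated run is not typical is at most
\[
\frac{Kk}4\cdot Kk\cdot\frac4{d\gamma^2}\le\frac18.
\]

At a typical query, the simulated answer is the true one, for three reasons. First, the terms $p_j\chi_j$ with $z\notin I_j$ vanish near the query. Second, all deleted pieces are strictly positive at $\y$, so deleting them does not change $H$ nearby. Third, suppose that $z\in I_j$ and that some piece of $h_j$ is deleted. Then a piece with some index $i\le k$ has just been revealed. Its value is below $(i+\frac12)\gamma$, and the values of all later pieces are above $(i+\frac12)\gamma$. So $h_j$ is also unchanged nearby. By induction on the queries, the true and simulated runs coincide with probability at least $\frac78$.

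In the simulated run, at most $Kk/2$ pieces are revealed, and hence at most $K/2$ bits. The number of mistakes on the remaining bits is conditionally binomial, with mean at least $K/4$ and variance at most $K/4$. By Chebyshev's inequality, it is at most $K/16$ with probability at most $64/(9K)\le\frac18$. Adding the two exceptional probabilities proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{Thm:oracle}.} For the first statement, let $c_1>0$ be a small absolute constant and set $b=c_1\epsilon^2$. If $\mu\le\epsilon^2$, take $\tau=c_1\epsilon^3$. The second statement of Theorem~\ref{Thm:nonsmooth} then gives $\Err(1)\le\epsilon/2$.

If $\mu>\epsilon^2$, take $\tau=c_1\mu\epsilon$, and first perform $\lceil\log(1/b)/(b\mu)\rceil=O(\mu^{-1}\epsilon^{-3})$ ascent steps at the fixed point $\x_0$. By Eq.~\eqref{ineq:ascent-nonsmooth} with $\vv=\y^\star(\x_0)$, the resulting point has $R^2\le bD^2+bL^2/\mu\le13b/\mu$. Hence $\mu^2R^2/(\tau L^2)\le4\epsilon$, and the first statement of Theorem~\ref{Thm:nonsmooth} gives $\Err(1)\le\epsilon/2$.

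In both cases we return $\x_T$ with $T=\lfloor1/a\rfloor=O(Q_\mu(\epsilon))$. It satisfies $\|\x_T-\uu(1)\|\le\epsilon/2+aL\le\epsilon$.

For the second statement, consider a local algorithm that makes at most $Kk/4$ queries, and run it on the random problem of Lemma~\ref{Lemma:hide}. From its output $(\hat z,\hat\rr)$, guess $\omega_j=1$ exactly when $\hat r_j\ge3\varrho/4$. By Lemma~\ref{Lemma:encode}, a mistake at $j$ implies $|\hat r_j-r_j(1)|\ge\varrho/4$. If the output is within $\epsilon$ of $\uu(1)$, the number of mistakes is therefore at most
\[
\frac{16\epsilon^2}{\varrho^2}=204800\,K\frac{\epsilon^2}{w^2}\le\frac K{16}.
\]
By Lemma~\ref{Lemma:hide}, this has probability at most $\frac14$. Hence the algorithm succeeds with probability at most $\frac14$ for some fixed choice of the vectors and bits. That problem lies in $\FCal_\mu$ by Lemma~\ref{Lemma:class}, and $Kk/4=\Omega(Q_\mu(\epsilon))$. \qed

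\end{document}
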